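# The Message Complexity of Finding a Minimum-Cost Circulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds an exact minimum-cost circulation in an asynchronous $n$-vertex, $m$-arc network using $m\log^{O(1)}(nU)$ messages of $O(\log(nU))$ bits. Capacities and costs are integers of magnitude at most $U$, and local computation is not counted. The bound is optimal up to the polylogarithmic factor, and it covers maximum flows and blocking flows with integer capacities.

We also show that the bound has no deterministic strongly polynomial counterpart. Suppose that a deterministic algorithm accepts real capacities and costs, puts $O(1)$ numbers in a message, and performs a number of arithmetic operations bounded in terms of the graph alone. Then it needs $\Omega(n^2)$ messages on some networks of bounded degree, as many as it takes to collect the whole input at one vertex.

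## 1 Terminology

A *network* is a weakly connected directed graph $G=(V,E)$ with $n\ge2$ vertices, $m$ arcs, and no loops or multiple arcs. Each arc $e$ has a capacity $u_e\ge0$ and a cost $c_e$. A *flow* is any real function $x$ on the arcs, possibly negative. Its divergence $\operatorname{div}x$ at a vertex is the outflow minus the inflow. A *circulation* is a flow with zero divergence and $0\le x\le u$. Its cost is $c\cdot x$.

A *potential* is a real function $y$ on the vertices. We put $\nabla y(v,w)=y(v)-y(w)$, so that $x\cdot\nabla y=y\cdot\operatorname{div}x$. A *demand* is a function $d$ on the vertices with sum zero, and $d(Y)$ is its sum over a set $Y$. In a weighted undirected graph, $d$ has *congestion* at most $\eta$ if it is the divergence of a flow that is at most $\eta$ times the weights in absolute value.

Each vertex is a processor with a distinct $O(\log n)$-bit name. Each arc is a two-way link with finite but arbitrary delays. A processor is given the data of its incident arcs and must output the flows on them. We count messages and do not charge for local computation. All algorithms are deterministic. We consider two models.

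In the *integer model*, capacities and costs are integers of magnitude at most $U\ge1$, and a message holds $O(\log(nU))$ bits. The notation $\tilde O$ hides a factor of $\log^{O(1)}(nU)$.

In the *arithmetic model*, the data are real and a message holds $O(1)$ real numbers. Processors add, subtract, multiply, divide and compare, using finitely many real constants. For each graph, the number of steps must have a bound that does not depend on the data. The bound may be arbitrarily large, so the model includes the strongly polynomial algorithms for real data.

## 2 Perspective

Goldberg and Tarjan [14] gave a distributed algorithm that finds a blocking flow in an acyclic network with $O(nm)$ messages, and used it repeatedly to find minimum-cost circulations. They observed that their bounds do not beat centralization: in a network of diameter $D$, one vertex can collect the input with $O(mD)$ messages once a shortest-path tree is available. We ask how far below centralization one can go.

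Asynchronous maximum flow algorithms such as that of Marberg and Gafni [23] use $O(n^2\sqrt m)$ messages. The distributed interior-point methods of Forster et al. [10] and de Vos [29] aim at few rounds, and perform polynomially many iterations over the whole network. For two parties sharing $n$ vertices, protocols with $\tilde O(n^{3/2})$ bits appear in [4, 13]. Some other exact optimization problems need nearly $n^3$ messages [9].

Sequentially, minimum-cost flow can be solved in almost-linear time [5] and, by recent work of Wice [30], in expected time $\tilde O(m)$. These bounds do not carry over directly, since one memory access can cost $D$ messages.

We show that $\tilde O(m)$ messages suffice in the integer model (Theorem 6.2). In the arithmetic model, $\Omega(n^2)$ messages are necessary on some networks with $m=O(n)$ (Theorem 7.3), so there centralization is optimal.

The algorithm organizes the network into nested clusters. Each cluster negotiates its boundary flows with its parent, at a cost proportional on average to the size of its boundary. Section 3 gives the negotiation method, and Section 4 constructs the clusters. Section 5 shows how to maintain coordinates in which a rough agreement is enough to make progress. Section 6 removes the need for a clock. Section 7, on the lower bound, can be read independently.

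Several ingredients come from earlier work. Sherman [28] controlled the errors in a flow by an exponential potential on a family of cuts. Wice [30], whose work is closest to ours, uses such cuts as coordinates in which the optimum has small $\ell_1$ norm. Section 3 combines Peaceman–Rachford splitting [22] with mirror descent [25]. In Section 5, building a graph out of flows follows the cut-matching game [20], and separating classes by the bits of their names follows [21].

The lower bound uses networks with exponentially many breakpoints, which are due to Zadeh [31]. We take them in the form given by Disser and Skutella [8]. Mulmuley [24] used breakpoints to prove parallel lower bounds. Communication of real numbers is studied in [1, 16], and the communication needed to intersect two curves in [2].

## 3 The Backlog Method

A *system* is a set of agents, each of which owns some *ports*. The ports are paired. We write $j'$ for the partner of $j$, and give both the same weight $\kappa_j>0$. Let $W=\sum_j\kappa_j$ and $\|a\|^2=\sum_j\kappa_ja_j^2$.

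Given an input $a_j$ at each of its ports, an agent computes an output at each of them. Let $r_j(a)$ be the output at $j'$. We want $a_j$ and $r_j$ to agree on average over time, although $a_j$ changes only rarely.

For a vector $a^*$, define
$$\mathcal E(a)=\|a-a^*\|^2-\|r(a)-a^*\|^2 .$$
The system is *$Z$-passive* if $W\le Z$ and there is an $a^*$ with $\sum_j\kappa_j|a_j^*|\le Z$ such that $\mathcal E(a)\ge-Z$ for all $a$. The agents need not know $a^*$.

Choose an integer $T$ and put
$$P=\lceil 3ZT/\min_j\kappa_j\rceil,\qquad B=1+\ln(2P),\qquad \tau=1/(64P^2).$$
We require $T\ge B$. The method runs for $T/\tau$ *ticks*. In a tick, every agent computes its outputs, and then the owner of each $j'$ executes the procedure in Figure 1. The variable $Q_j$ is the *backlog* of $j$. A new input takes effect in the next tick. A bar denotes an average over all ticks.

```
procedure Update-Port(j).
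begin
    Q_j ← Q_j + τ(r_j − a_j);   age_j ← age_j + τ;
    if |Q_j − Q0_j| ≥ 1 or age_j · cosh(Q0_j) ≥ 1/64 then begin
        [refresh j]
        Q0_j ← Q_j;   age_j ← 0;
        a_j ← an integer nearest to sinh(Q_j);
        send a_j to the owner of j;
    end;
end.
```

Figure 1: The Update-Port procedure. All variables are initially zero.

**Lemma 3.1** In a $Z$-passive system:

(a) $|\bar r_j-\bar a_j|\le B/T$ for every $j$;

(b) $\bar{\mathcal E}\le W+2BZ/T$;

(c) always $|a_j|\le2P$, and the sum of $\kappa_j$ over all refreshes is $O(ZT^2)$.

*Proof:* Let $F=r(a)-a$ and $\Phi=\sum_j\kappa_j\cosh Q_j$. Initially $\Phi=W$. We show by induction that $\Phi\le3ZT$ after every tick.

Suppose this bound held at the start of the current tick and of all earlier ones. At those times $\cosh Q_j\le P$ and $|a_j|\le2P$. Since $|a_j^*|\le P$, passivity gives $\kappa_j(r_j-a_j^*)^2\le9P^2W+Z$, and hence $|F_j|\le5P^2$. Thus no backlog changes by more than $1$ in a tick, and $|Q_j|\le B$ at the end of the current tick.

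Consider a run of ticks that begins at the start or just after a refresh of $j$, and ends no later than the next refresh. Let $Q^0$ be the initial backlog and $\Delta=\tau\sum F_j$ its change. Then $|\Delta|\le2$, and $\tau$ times the number of ticks is at most $1/(32\cosh Q^0)$. By Taylor's theorem and the Cauchy–Schwarz inequality, $\cosh Q_j$ grows by at most
$$\Delta\sinh Q^0+4\Delta^2\cosh Q^0\le\tau\sum\left(a_jF_j+\tfrac12|F_j|+\tfrac18F_j^2\right)\le\tau\sum\left(a_jF_j+\tfrac14F_j^2+\tfrac12\right).$$
Sum this over all runs and ports, with weights $\kappa_j$. Since $\sum_j\kappa_j(a_j-a_j^*)F_j=-\frac12(\mathcal E+\|F\|^2)$, we obtain
$$\Phi+\frac\tau4\sum\|F\|^2+\frac\tau2\sum\mathcal E\;\le\;W+\frac{WT}2+\sum_j\kappa_ja_j^*Q_j\;\le\;W+\frac{WT}2+BZ, \tag{1}$$
where the unmarked sums are over the ticks so far. As $\mathcal E\ge-Z$, it follows that $\Phi+\frac\tau4\sum\|F\|^2\le3ZT$. This completes the induction.

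Part (a) holds because $T\bar F_j$ is the final backlog. Part (b) follows from (1) and $\Phi\ge W$.

For (c), a refresh caused by the first test ends a run with $\tau\sum|F_j|\ge1$. Such refreshes have total weight at most $\frac\tau2\sum(W+\|F\|^2)=O(ZT)$. A refresh caused by the second test ends a run with $\tau\sum\cosh Q_j\ge1/192$. Such refreshes have total weight at most $192\,\tau\sum\Phi=O(ZT^2)$. ∎

## 4 A Hierarchical Formulation

**Lemma 4.1** Let $L=\lceil\log_2n\rceil$. With $\tilde O(m)$ messages one can construct nested partitions of $V$, on levels $0,\dots,L$, with the following properties. Level $0$ consists of the singletons and level $L$ of $V$ alone. Each set on level $i$ is spanned by a rooted tree of depth at most $2^i$. Only $O(2^{-i}m\log n)$ arcs join different sets on level $i$.

*Proof:* Elect a leader and construct a spanning tree [11]. This also lets every vertex learn $n$, $m$ and $U$. Then work from the top down, using Awerbuch's ball growing [3].

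To split a set into sets of level $i$, let $q=\lfloor2^i/(2+\log_2m)\rfloor$. If $q=0$, use singletons. Otherwise a token traverses the tree of the set and grows a ball from each vertex not yet removed. Let $\operatorname{vol}(r)$ count the remaining arcs of the set that have an end in the ball of radius $r$.

Find the first multiple $r$ of $q$ with $\operatorname{vol}(r+q)\le2\operatorname{vol}(r)$. Then $r+q\le2^i$. By bisection find $r'\in(r,r+q]$ with $\operatorname{vol}(r')-\operatorname{vol}(r'-1)\le\operatorname{vol}(r)/q$, and remove the ball of radius $r'$. This removes at least $\operatorname{vol}(r)$ arcs and cuts at most $\operatorname{vol}(r)/q$. Summing over the balls on levels $i$ and above bounds the number of cut arcs.

In a synchronous network each ball takes $O(\log n)$ floods with echoes, each of $O(\operatorname{vol}(r))$ messages. The procedure is event-driven: it reacts to messages and never consults a clock. Ghaffari and Trygub [12] show that an event-driven synchronous algorithm with $M$ messages can be run asynchronously and deterministically with $(M+m)\log^{O(1)}n$ messages. ∎

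We call the sets *clusters*, regard equal sets on different levels as distinct, and arrange the clusters in the obvious tree. Let $\ell(C)$ be the level of $C$. The root of the spanning tree of $C$ does the computing for $C$. A message between $C$ and its parent then costs at most $2^{\ell(C)+1}$ network messages.

The *terminals* $\partial C$ are the arcs with exactly one end in $C$. Put $k_C=|\partial C|$ and
$$\omega=\sum_C2^{\ell(C)}k_C=O(m\log^2n).$$

**The auxiliary problem.** We pass to a problem without capacities, in which every arc of $G$ becomes a vertex. Each cluster has a *hub* $o_C$ and a local vertex set $V_C$. For a leaf $C=\{v\}$, the hub is $v$ and $V_C=\{v\}\cup\partial C$. For any other cluster the hub is a new vertex, and $V_C$ consists of the hub and the terminals of the children.

Let $M=2nU$. Cluster $C$ owns two opposite *artificial* arcs of cost $2M$ between its hub and each other vertex of $V_C$. A leaf $\{v\}$ also owns an arc $(v,e)$ for each of its terminals $e$. This arc has cost $c_e$ if $v$ is the tail of $e$, and cost $0$ otherwise. From now on $c$ denotes these costs. Let $E_C$ be the arcs owned by $C$, and let $G_C$ be the graph formed by the arcs of $C$ and its descendants. It meets the rest of the auxiliary graph only in $\partial C$.

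The initial flow $x^{\rm in}$ is $u_e$ on the arc from the head of $e$ to $e$, and zero on the arc from the tail. It is $2^{\ell(C)}U$ on every artificial arc of $C$. The auxiliary problem is to minimize $c\cdot x$ subject to $x\ge0$ and $\operatorname{div}x=\operatorname{div}x^{\rm in}$.

Solutions that avoid the artificial arcs correspond to circulations in $G$, with the flow on $e$ read from the arc leaving its tail. Every optimal solution avoids them. Otherwise its difference from such a solution would contain a simple cycle that decreases some artificial arc and increases none. This cycle has at most $2n$ other arcs, so its cost is negative.

The initial potential $y^{\rm in}$ is $0$ on hubs and $M$ elsewhere. Its *slack* $c-\nabla y^{\rm in}$ lies between $M/2$ and $3M$.

An *exact pair* is a flow $x^\circ$ with $\operatorname{div}x^\circ=\operatorname{div}x^{\rm in}$, together with a potential $y^\circ$. No signs are prescribed. Its slack is $s^\circ=c-\nabla y^\circ$. Its *gap* is $x^\circ\cdot s^\circ=c\cdot x^\circ-y^\circ\cdot\operatorname{div}x^{\rm in}$, which is a linear function of the pair. Any two exact pairs satisfy
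$$(\hat x-x^\circ)\cdot(\hat s-s^\circ)=0. \tag{2}$$
Let $d_C^\circ$ be the divergence of the restriction of $x^\circ-x^{\rm in}$ to $G_C$. It is a demand on $\partial C$.

**Configurations.** The algorithm maintains only local versions of these objects. In a *configuration*, each cluster $C$ holds:

- a flow $x\ge0$ on $E_C$;
- a potential $y^C$ on $V_C$, zero at the hub, with $s=c-\nabla y^C\ge0$ on $E_C$;
- a demand $d_C$ on $\partial C$, and a demand $d'_{C'}$ on $\partial C'$ for each child $C'$.

These must satisfy
$$\operatorname{div}\big((x-x^{\rm in})|_{E_C}\big)+\sum_{C'}d'_{C'}=d_C. \tag{3}$$

A cluster and its parent may disagree about demands and potentials. We measure the disagreement against a *scale* $(x,s)$, which will be the flow and slack of the current configuration.

For a demand $d$ on $\partial C$, let $\operatorname{cong}_C(d)$ be its congestion in $G_C$ with weights $x$. For a potential $\pi$, let $\operatorname{lip}_C(\pi)$ be the least $\eta$ such that $\pi|_{\partial C}$ has an extension to $G_C$ with $|\nabla\pi|\le\eta s$. Equivalently, it is the Lipschitz constant of $\pi|_{\partial C}$ for the undirected distance $\operatorname{dist}_C$ in $G_C$ with lengths $s$. Pairing a routing of $d$ with an extension of $\pi$ gives
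$$|\pi\cdot d|\le\operatorname{lip}_C(\pi)\operatorname{cong}_C(d)\sum_{e\in G_C}x_es_e. \tag{4}$$

A configuration $(\bar x,\bar y,\bar d,\bar d')$ is *within $\eta$* of an exact pair if $|\bar x-x^\circ|\le\eta x$ and $|\bar s-s^\circ|\le\eta s$, and if $\operatorname{cong}_C(\bar d_C-d_C^\circ)\le\eta$ and $\operatorname{lip}_C(\bar y^C-y^\circ)\le\eta$ for every $C$.

**Lemma 4.2** Suppose that $\operatorname{cong}_C(\bar d'_C-\bar d_C)\le\eta$ and $\operatorname{lip}_C(\bar y^A-\bar y^C)\le\eta$ for every cluster $C$ with parent $A$. Then the configuration is within $L\eta$ of an exact pair. The statements about flows and about potentials hold separately.

*Proof:* Let $\xi_C$ be a flow in $G_C$ with divergence $\bar d'_C-\bar d_C$ and $|\xi_C|\le\eta x$. Put $x^\circ=\bar x+\sum_C\xi_C$. By (3) and induction, the restriction of $\bar x-x^{\rm in}$ to $G_C$, plus the flows $\xi$ of the proper descendants of $C$, has divergence $\bar d_C$. At the root this says that $x^\circ$ has the required divergence. It also shows that $d_C^\circ-\bar d_C$ is routed by the restrictions to $G_C$ of the flows $\xi$ of $C$ and its ancestors. Each arc carries at most $L$ of the flows $\xi$.

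Let $\pi_C$ extend $(\bar y^A-\bar y^C)|_{\partial C}$ to $G_C$ with $|\nabla\pi_C|\le\eta s$. On $V_C$, define $y^\circ$ to be $\bar y^C$ plus the potentials $\pi$ of $C$ and its ancestors. The definitions for $C$ and its parent agree on $\partial C$, so $y^\circ$ is well defined. At most $L$ corrections are added on $V_C$, and all of them are defined on $G_C$. ∎

## 5 The Circulation Algorithm

Each cluster other than the root keeps a connected weighted graph $H_C$ on $\partial C$. This graph records connectivity known to be present in $G_C$. Let $\lambda_C(v,w)$ be the weight of a minimum cut between $v$ and $w$ in $H_C$.

A graph on $\partial C$ is *dominated by* a vector $z$ if, for every cut of $G_C$, its weight across the cut is at most the sum of $z$ over the arcs crossing the cut in either direction. By the max-flow min-cut theorem, a demand then has no more congestion in $G_C$ with weights $z$ than it has in the dominated graph.

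We use two known results about weighted undirected graphs on $k$ vertices.

*Cut families* (Räcke [27]). A connected graph has a family of at most $2k$ vertex sets, with each vertex in $O(\log k)$ of them, that has the following property. If $|d(Y)|$ is at most the weight of the cut around $Y$ for every $Y$ in the family, then the demand $d$ has congestion $O(\log^3k)$.

*Degree-preserving sparsifiers* [6, 18]. For $0<\delta\le1$, every graph has a reweighted subgraph with $O(\delta^{-2}k\log^{O(1)}k)$ edges that has the same weighted degrees and preserves every cut within a factor of $1\pm\delta$.

Let $R_C$ be the matrix with a row $d\mapsto d(Y)/w_Y$ for each set $Y$ in the family for $H_C$. Here $w_Y$ is the weight of the cut, rounded down to a power of two. There is an $\alpha=O(\log^3n)$, with $\alpha\ge1$, such that every demand $d$ has congestion at most $\alpha\|R_Cd\|_\infty$ in $H_C$, and the values of $R_C^{\mathsf T}p$ at $v$ and $w$ differ by at most $\alpha\|p\|_\infty/\lambda_C(v,w)$.

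### Parameters and invariants

The algorithm starts from $x^{\rm in}$ and $y^{\rm in}$, with all demands zero. Each $H_C$ is initially a path through $\partial C$ with weights $2^{\ell(C)}U$. It is dominated by $x^{\rm in}$, because of the artificial arcs.

A bound $\mu$ on the gap starts at $32MU\omega$, which exceeds the initial gap. It is multiplied by $5/6$ after each *phase*. We stop after $N=O(\log(nU))$ phases, as soon as $\mu\le1/6$. A phase consists of $J=\tilde O(1)$ *iterations*, scheduled as described below. Put
$$\theta=\frac1{2J},\quad \epsilon=\frac1{30N},\quad \beta=\frac{1024\,\alpha}{\theta^2},\quad \kappa_C=\frac{2^{\ell(C)}\mu}{16\,\omega},\quad Z=5\beta L\mu .$$
Choose $T=\tilde O(1)$ so that $B/T\le\epsilon/(\beta L)$ in Lemma 3.1.

Let $\eta$ be $2\theta\epsilon$ times the number of iterations performed so far. Thus $\eta\le1/30$. We shall maintain three invariants.

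(I1) The configuration is within $\eta$ of an exact pair $(x^\circ,y^\circ)$ of gap at most $\mu$.

(I2) Each $H_C$ is dominated by $(3+6\eta)x$.

(I3) For distinct $v,w\in\partial C$, we have $\lambda_C(v,w)\operatorname{dist}_C(v,w)\ge\theta^2\kappa_C/1024$.

The third invariant says that nearby terminals are well connected. Together with (I2), it lets the one matrix $R_C$ control both kinds of disagreement:
$$\operatorname{cong}_C(d)\le\beta\|R_Cd\|_\infty,\qquad \operatorname{lip}_C(\kappa_CR_C^{\mathsf T}p)\le\beta\|p\|_\infty. \tag{5}$$
By (I1), $x^\circ$ and $s^\circ$ are nonnegative, and each of $x\cdot s$, $x\cdot s^\circ$ and $x^\circ\cdot s$ is at most $2\mu$.

The numbers stay in a polynomial range. Equation (2), applied to $(x^\circ,y^\circ)$ and the initial pair, gives $x\le(nU)^{O(1)}$. Then (I2) bounds the weights of $H_C$, and the artificial arcs force $|y^C|\le2M$. An iteration will leave every flow, slack and weight at least $1-\theta$ times its former value. Each therefore loses at most a factor of $2$ in a phase, and at most $2^N=(nU)^{O(1)}$ overall. Real numbers in messages are rounded to $O(\log(nU))$ binary places, with a sufficiently large constant.

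### One iteration

Each iteration carries a *probe*, whose purpose is to restore (I3). A probe specifies a level $i<L$ and a number $\Lambda>0$. For each cluster on level $i$ it also specifies a partition of the terminals into *classes*, each labeled *source*, *sink* or *neutral*.

*Step 1 (choose coordinates).* Each cluster $C$ other than the root sends its parent $R_C$, together with rounded copies $d_C^0$ and $y_C^0$ of $d_C$ and $y^C|_{\partial C}$.

*Step 2 (negotiate).* Run the backlog method on the following system, whose agents are the clusters.

The variables of $C$ are a trial flow $\tilde x\ge0$ on $E_C$ and trial demands $\tilde d_C$ and $\tilde d'_{C'}$ that satisfy (3). If $\ell(C)\le i$, there are also a second flow $g$ on $E_C$, demands $h'_{C'}$ on the terminals of the children, and a vector $h_C$ on $\partial C$, subject to
$$|g|\le\tilde x,\qquad \operatorname{div}g+\sum_{C'}h'_{C'}=h_C.$$
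If $\ell(C)=i$, we further require $h_C(X)=0$ for each neutral class $X$.

Cluster $C$ is joined to its parent by a pair of *first* ports of weight $\kappa_C$ for each row of $R_C$. Their *values* $q_j$ are the entries of $R_C(\tilde d_C-d_C^0)$ at the lower end and of $R_C(\tilde d'_C-d_C^0)$ at the upper end. If $\ell(C)<i$, there are also *second* ports of the same weight, with values $R_Ch_C$ and $R_Ch'_C$. Hence $W\le8\sum_Ck_C\kappa_C=\mu/2$.

Given its inputs, cluster $C$ minimizes
$$c\cdot\tilde x-y_C^0\cdot\tilde d_C+\sum_{C'}y_{C'}^0\cdot\tilde d'_{C'}+\frac12\sum_j\kappa_j(q_j-a_j)^2+\frac{\kappa_C}2\sum_{\text{sources }X}\Big(1-\frac{h_C(X)}\Lambda\Big)^2 .$$
The index $j$ runs over the ports of $C$, and the last term is present only on level $i$. The cluster puts $p_j=a_j-q_j$ and outputs $q_j-p_j$.

This convex quadratic program is feasible. It is bounded below, because $c\cdot\tilde x\ge\tilde x\cdot\nabla y^{\rm in}$, which is affine in the demands, and the matrices $R$ are injective on demands. The cluster chooses, by any fixed rule, an optimum and multipliers $\tilde y$ and $\zeta$ for its two conservation constraints, with $\tilde y(o_C)=0$. Above level $i$ we put $g=0$ and $\zeta=0$. With $\tilde s=c-\nabla\tilde y$, the optimality conditions are as follows.

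(O1) On each arc, $|\nabla\zeta|\le\tilde s$ and $\tilde x\tilde s=g\nabla\zeta$.

(O2) On the terminals belonging to a set of first ports, $\tilde y=y^0\pm\kappa R^{\mathsf T}p$ up to an additive constant. For a set of second ports, likewise, $\zeta=\pm\kappa R^{\mathsf T}p$. The sign is plus at the lower end and minus at the upper end.

(O3) On level $i$, the potential $\zeta$ equals $(\kappa_C/\Lambda)(1-h_C(X)/\Lambda)$ on each source $X$. It is zero on sinks and constant on each neutral class.

The averages of the trial values over all ticks form the *average configuration*.

*Step 3 (summarize).* Working upward to level $i$, each cluster computes a sparse weighted directed graph $S_C$ on $\partial C$ whose weights, viewed as a flow, have divergence $t_C$. On level $i$ we take $t_C=\bar h_C$. Below level $i$, the parent supplies $t_C$, a rounded copy of $\bar h'_C$ with sum zero.

The cluster adds up four flows:

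- $\bar g$ on $E_C$;
- the graphs $S_{C'}$ of its children, received with their weights rounded down;
- a flow on its artificial arcs that cancels the difference between the divergence of these graphs and $\sum_{C'}\bar h'_{C'}$;
- a flow of least congestion in $H_C$ with divergence $t_C-\bar h_C$.

The sum has divergence $t_C$. The cluster decomposes it into paths and cycles, discards the cycles, and replaces each path by one arc. Every arc now leads from a terminal with $t_C>0$ to one with $t_C<0$, so preserving degrees preserves the divergence. The graph $S_C$ is a degree-preserving sparsifier of the result, with $\delta=1/L$.

*Step 4 (mix).* Replace the configuration by $1-\theta$ times itself plus $\theta$ times the average configuration. Multiply every $H_C$ by $1-\theta$. On level $i$, add $\theta S_C$ to $H_C$, ignoring directions.

The next lemma contains the main estimate.

**Lemma 5.1** Suppose (I1)–(I3) hold. Then the system in Step 2 is $Z$-passive, and the average configuration is within $\epsilon$ of an exact pair of gap at most $\mu/2$. For each $C$ on level $i$, the restriction of $\bar\zeta$ to $\partial C$ extends to a potential on $G_C$ whose gradient is at most $\bar s+\epsilon s$ in absolute value.

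*Proof:* On the first ports between $C$ and its parent, put $q^*=R_C(d_C^\circ-d_C^0)$ at both ends. At the lower end, let $p^*$ have least $\ell_1$ norm subject to $\kappa_CR_C^{\mathsf T}p^*=y^\circ-y_C^0$ up to a constant. At the upper end use its negative. On second ports put $q^*=p^*=0$. Let $a^*=q^*+p^*$. Then $a^*_{j'}=q_j^*-p_j^*$, and so
$$\mathcal E=4\sum_j\kappa_j(p_j-p_j^*)(q_j-q_j^*).$$

By linear programming duality, at either end we have
$$\kappa_C\|q^*\|_1=\max_{\|p\|_\infty\le1}(\kappa_CR_C^{\mathsf T}p)\cdot(d_C^\circ-d_C^0),\qquad \kappa_C\|p^*\|_1=\max_{\|R_Cd\|_\infty\le1}(y^\circ-y_C^0)\cdot d,$$
where $d$ ranges over demands. Apart from the rounding in Step 1, each of these is at most $\beta\eta\sum_{e\in G_C}x_es_e$, by (4), (5) and (I1). The rounding contributes less than $\mu$ in all. Hence $\sum_j\kappa_j|a_j^*|\le8\beta\eta L\mu+\mu\le Z$.

For one cluster, (3) and (O2) give
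$$\sum_{E_C}(\tilde x-x^\circ)(s^\circ-\tilde s)=(\tilde y-y^\circ)\cdot\Big(\tilde d_C-d_C^\circ-\sum_{C'}(\tilde d'_{C'}-d_{C'}^\circ)\Big)=\sum_{\text{first}}\kappa_j(p_j-p_j^*)(q_j-q_j^*).$$
Similarly, (O1) and (O2) show that $\sum_{E_C}\tilde x\tilde s=\zeta\cdot\operatorname{div}g$ equals $\sum_{\text{second}}\kappa_jp_jq_j$, plus $\zeta\cdot h_C$ if $C$ is on level $i$. By (O3), $\zeta\cdot h_C\le k_C\kappa_C/4$. Adding both identities over all clusters yields
$$\tilde x\cdot s^\circ+x^\circ\cdot\tilde s-x^\circ\cdot s^\circ\le\mathcal E/4+\mu/64. \tag{6}$$
The left side is at least $-\mu$. Thus $\mathcal E\ge-5\mu$, and the system is $Z$-passive.

We have $r_j-a_j=(q_{j'}-q_j)-(p_{j'}+p_j)$. Lemma 3.1(a), applied to $j$ and $j'$, therefore gives
$$|\bar q_j-\bar q_{j'}|\le B/T,\qquad|\bar p_j+\bar p_{j'}|\le B/T. \tag{7}$$
By (O2) and (5), every disagreement between a cluster and its parent measures at most $\beta B/T\le\epsilon/L$. Lemma 4.2 provides an exact pair $(\hat x,\hat y)$ within $\epsilon$ of the average configuration. By (2), (6) and Lemma 3.1(b), its gap is
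$$\hat x\cdot s^\circ+x^\circ\cdot\hat s-x^\circ\cdot s^\circ\le\frac\mu8+\frac{5\epsilon\mu}2+\frac\mu{64}+4\epsilon\mu\le\frac\mu2 .$$

For the last assertion, apply the construction of $y^\circ$ in Lemma 4.2 to the potentials $\bar\zeta$ in the subtree rooted at $C$, and use (O1). ∎

**Lemma 5.2** If (I1)–(I3) hold before an iteration, then (I1) and (I2) hold after it. If they hold throughout a phase, then the gap at its end is at most $5\mu/6$.

*Proof:* Mix the old exact pair with the pair from Lemma 5.1, in the proportions used in Step 4. At the old scale, the new configuration is within $(1-\theta)\eta+\theta\epsilon$ of the mixture. The new scale is at least $1-\theta$ times the old one, so at the new scale it is within $\eta+2\theta\epsilon$. A gap of $\Gamma$ becomes at most $(1-\theta)\Gamma+\theta\mu/2$. After $J$ iterations the gap is at most $(1+\exp(-1/2))\mu/2<5\mu/6$.

Now consider Step 3. By (7), the flow used in $H_C$ has congestion at most $2\alpha B/T$, allowing for rounding. By (I2) it is dominated by $\epsilon x/L$. The flow that cancels rounding errors is at most $\epsilon x$ in absolute value, and $|\bar g|\le\bar x$. Replacing paths by arcs increases no cut. Sparsifying increases a cut by a factor of at most $1+1/L$.

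Induction on the level now shows that $S_C$ is dominated by $3(\bar x+2\epsilon x)$. The new $H_C$ is thus dominated by $(3+6\eta)(1-\theta)x+3\theta\bar x+6\theta\epsilon x$. This is at most $3+6(\eta+2\theta\epsilon)$ times the new flow. ∎

### Scheduling the probes

A phase contains one *block* for each level $i<L$ and each power of two $\Lambda$ between $(nU)^{-K}$ and $(nU)^K$, where $K$ is a sufficiently large constant. A block has $1+\lceil\log_{4/3}m\rceil$ *rounds*. The clusters on level $i$ carry it out simultaneously. At its start all their terminals are *unsettled*.

After $t$ iterations of the phase, call terminals $v$ and $w$ equivalent if $v=w$ or
$$\lambda_C(v,w)\ge(1-\theta)^t\,\theta\Lambda/16.$$
This is an equivalence relation, and its classes can only merge as $t$ grows. A round uses the classes as they are at its start. A class is *live* if it contains an unsettled terminal. All other classes are neutral.

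Give the live classes distinct names of $\lceil\log_2(m+1)\rceil$ bits. The round performs one iteration for each bit position and each bit value. The live classes having that value in that position are the sources, and the other live classes are the sinks. A live class $X$ is *busy* if $\bar h_C(X)\ge\Lambda/2$ in some iteration in which it is a source. At the end of the round, all terminals in live classes that are not busy become *settled*.

This schedule has $J=O(\log^4(nU))$.

**Lemma 5.3** If (I1)–(I3) hold throughout a phase, then at its end $\lambda_C(v,w)\operatorname{dist}_C(v,w)\ge\theta^2\kappa_C/256$ for all $C$ and all distinct $v,w\in\partial C$.

*Proof:* We first show that a round reduces the number $k$ of live classes to at most $3k/4$. If $k=1$, the live class has $h_C(X)=0$ and is not busy. Suppose $k>1$.

Consider $H_C$ at the end of the round, and let $\nu\le\theta\Lambda/16$ be the threshold for equivalence at that time. Choose a representative of each of the $k$ classes and take a Gomory–Hu tree [15] on the representatives. For each edge of this tree, some minimum cut between its ends splits the representatives exactly as the edge does.

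Let $X$ be a busy class that has merged with no other live class, and let $\Delta$ be its degree in the tree. Each of its $\Delta$ cuts has weight less than $\nu$ and therefore splits no class. Intersect the sides of these cuts that contain $X$. The resulting set $Y$ consists of $X$ and neutral classes, and the cut around it has weight less than $\Delta\nu$.

In some iteration of the round, $\bar h_C(Y)=\bar h_C(X)\ge\Lambda/2$. The graph $S_C$ of that iteration has weight at least $\Lambda/2$ across $Y$, and it still contributes at least $\theta\Lambda/4$ to this cut in $H_C$. Hence $\Delta>4$, and there are at most $k/2$ such classes $X$. Every other new live class contains at least two old ones. So at most $3k/4$ live classes remain.

It follows that every terminal is settled by the end of a block. Consider the first round in which one of $v$ and $w$, say $v$, becomes settled. Both are then in live classes. If they are in the same class, then $\lambda_C(v,w)\ge\theta\Lambda/32$ at the end of the phase.

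Otherwise some iteration of the round has $v$ in a source and $w$ in a sink. The class of $v$ is not busy, so (O3) gives $\bar\zeta(v)-\bar\zeta(w)\ge\kappa_C/(2\Lambda)$. The slack after this iteration is at least $\theta(\bar s+\epsilon s)$. By Lemma 5.1, the distance between $v$ and $w$ is then at least $\theta\kappa_C/(2\Lambda)$. At the end of the phase it is at least $\theta\kappa_C/(4\Lambda)$.

Finally, choose the block for which $\theta\Lambda/64\le\lambda_C(v,w)<\theta\Lambda/32$ at the end of the phase. It exists because $\lambda_C$ lies in a polynomial range that does not depend on $K$. For this block the second alternative holds, and the lemma follows. ∎

The conclusion of Lemma 5.3 also holds initially, when $\lambda_C\operatorname{dist}_C\ge2^{\ell(C)}UM/2=\kappa_C/4$. The product loses at most a factor of $4$ during a phase, and $\kappa_C$ decreases between phases. By induction, (I1)–(I3) always hold.

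### Finishing

**Lemma 5.4** After the last phase, an optimal circulation can be found with $O(\log(nU))$ further runs of the backlog method on $Z$-passive systems, and $\tilde O(k_C)$ further messages between each cluster $C$ and its parent.

*Proof:* Freeze the scale $(x,s)$ and the matrices $R_C$. Suppose that the flow part of the configuration is within $\sigma$ of an exact flow. Initially we may take $\sigma=1/8$.

Exchange new centers $d_C^0$ as in Step 1. Run the backlog method with first ports only, dividing their values $q_j$ by $\sigma$. Each cluster minimizes $\sum_j\kappa_j(q_j-a_j)^2$, subject to (3) and to changing its flow by at most $\sigma x$.

Let $a^*$ be the port values of the exact flow. They are feasible for every cluster, and $q$ is the projection of $a$ onto a convex set, so $\mathcal E=4\sum_j\kappa_j(a_j-q_j)(q_j-a_j^*)\ge0$. As in Lemma 5.1, $\sum_j\kappa_j|a_j^*|\le4\beta L\mu+\mu\le Z$. By (7), (5) and Lemma 4.2, the average flow is within $\sigma/2$ of an exact flow. Adopt it, halve $\sigma$, and repeat until $\sigma$ is a sufficiently small inverse power of $nU$.

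The last exact flow $x^\dagger$ lies between $3x/4$ and $5x/4$. Its cost exceeds the optimum by at most $x^\dagger\cdot s^\circ\le5\mu/2<1/2$.

Round the computed flow down to $O(\log(nU))$ binary places. In an upward sweep, each cluster moves the remaining conservation errors at its nonterminal vertices to one terminal, by adding flow to artificial arcs. It then reports the divergences at its terminals. At the root the errors cancel. We now have a feasible flow with $O(\log(nU))$ binary places whose cost exceeds the optimum by less than $1$.

Remove the fractional bits one at a time, as in [7]. If all flows are multiples of $2^{-j}$, where $j\ge1$, then the arcs carrying odd multiples form a graph with even degrees. Working upward, each cluster joins its own odd arcs and the trails reported by its children into closed trails and at most $k_C/2$ trails between terminals. It pushes $2^{-j}$ around each closed trail, in a direction that does not increase the cost. It reports each open trail by its ends and its signed cost. The chosen directions are passed back down.

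The final flow is feasible and integral, and its cost exceeds the optimum by less than $1$. It is therefore optimal. ∎

## 6 Distributed Implementation

The backlog method has polynomially many ticks, so we cannot afford to synchronize them. Instead the clusters run ahead speculatively, as in Jefferson's virtual time [19], but only by a bounded amount.

**Lemma 6.1** Consider a run of the backlog method on the cluster tree. Let $S$ be the sum of $2^{\ell(C)}$ over all refreshes, where $C$ is the lower of the two clusters involved. The run can be simulated asynchronously with $O(L(S+\omega))$ messages.

*Proof:* Give the refreshes distinct *times*, ordered first by tick and then by port. A cluster can compute its next refresh locally, on the assumption that it receives nothing first.

A *state* of a cluster consists of its local history up to some time and, for each child, a *forecast*. A forecast is the name of a short sequence of states of the child, together with a *signal*. The signal is a timed refresh for the parent, a timed *heartbeat*, or "nothing more." States and forecasts are never erased.

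In a *move*, a cluster selects the earliest among its own next refresh and the signals of its children. There are three cases.

1. It selects a child's signal. It records the refresh, if there is one, and *calls* the child, which resumes from the last state of the forecast.
2. It selects a refresh for a child. It calls the child with this refresh. The child resumes from the last state of the forecast that precedes the refresh, and records the refresh.
3. It selects a refresh for its parent.

A called cluster makes at most two moves and returns a new forecast. It stops at once if case 3 occurs, with that refresh as its signal. It also stops, with "nothing more," if there is nothing to select. Otherwise its signal is a heartbeat bearing the time of its second move.

Initial forecasts are computed from the bottom up. The root then moves until it has nothing to select. A downward sweep tells each cluster which state is final.

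By induction on the level, a forecast correctly describes the child up to the time of its signal, provided that the parent sends no further refresh before then. If the parent does send one, case 2 abandons exactly the states that come after it. Each cluster thus handles the refreshes of its final history in order of time, and the simulation is faithful.

A call to a cluster on level $\ell$ costs $O(2^\ell)$ messages plus at most two calls to level $\ell-1$. Its total cost is $O((\ell+1)2^\ell)$, including all work that is later abandoned. Hence the initial forecasts cost $O(L\omega)$, and a move of the root costs $O(L2^L)$.

Let $v_\ell$ count the moves on level $\ell$ that belong to the final history. Let $n_\ell$ count the refreshes sent or received on that level. Each such move handles either a refresh or a heartbeat, and distinct heartbeats account for disjoint pairs of moves one level down. Therefore $v_\ell\le n_\ell+v_{\ell-1}/2$, and
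$$2^Lv_L\le\sum_\ell2^\ell n_\ell\le3S.$$
No move of the root is ever abandoned, so its moves cost $O(LS)$ in all. Times, names and inputs have $O(\log(nU))$ bits. ∎

By Lemma 3.1(c), each run has $S=O(\omega ZT^2/\mu)=\tilde O(m)$. Every other step is a sweep of the cluster tree in which $C$ exchanges $\tilde O(k_C)$ messages with its parent, at a total cost of $\tilde O(\omega)$. There are $\tilde O(1)$ runs and sweeps. We have proved the following.

**Theorem 6.2** In the integer model, a minimum-cost circulation can be found deterministically in an asynchronous network with $m\log^{O(1)}(nU)$ messages.

To find a maximum flow, add a return path from the sink to the source, with capacity $nU$ and total cost $-1$, and give all other arcs cost zero. The processors on any path of $G$ between the sink and the source can simulate the new vertices. A maximum flow is blocking, so the bound also holds for maximum flows and blocking flows with integer capacities.

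The theorem is tight up to its polylogarithmic factor. Take a bipartite graph with arcs of capacity $1$ and cost $-1$ from left to right. Add a vertex that receives a free arc of capacity $n$ from every right vertex, and sends every left vertex a free arc whose capacity is $0$ or $n$ at random. A right vertex of indegree $k$ must output $k$ independent random bits about which its input says nothing. Thus $\Omega(m/\log n)$ messages are needed on average when $U=n$.

## 7 A Lower Bound for Real Data

We now turn to the arithmetic model. The notation of this section is independent of that of Sections 3–6. We allow the algorithm to be synchronous and to know the graph in advance.

For a network with terminals $s$ and $t$, its *curve* is the set of pairs $(\phi,\pi)$ such that some feasible flow of value $\phi$ satisfies complementary slackness with prices $p$ having $p(t)-p(s)=\pi$. That is, an arc $(v,w)$ is empty if $p(w)-p(v)$ is below its cost, and saturated if the difference is above its cost. Summing over the arcs shows that the curve is monotone: any two of its points satisfy $(\phi-\phi')(\pi-\pi')\ge0$.

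Let $v_i=(u_i,c_i)$ for $1\le i\le h$ be positive vectors with $v_i>2v_{i+1}$. The network $B_{h+1}$ consists of two isolated terminals $s_{h+1}$ and $t_{h+1}$. To obtain $B_i$ from $B_{i+1}$, add new terminals $s_i$ and $t_i$ and four arcs of capacity $u_i$. The arcs $(s_i,s_{i+1})$ and $(t_{i+1},t_i)$ have cost $0$. The arcs $(s_i,t_{i+1})$ and $(s_{i+1},t_i)$ have cost $c_i$. For $I=\{i_1<i_2<\cdots\}$, put
$$A(I)=2(v_{i_1}-v_{i_2}+v_{i_3}-\cdots).$$

**Lemma 7.1** For every $I\subseteq\{i,\dots,h\}$, the point $A(I)$ is on the curve of $B_i$.

*Proof:* We use downward induction on $i$. Let $(\phi,\pi)=A(I\setminus\{i\})$. This point lies between $0$ and $v_i$ and is on the curve of $B_{i+1}$.

If $i\notin I$, send $\phi$ through the two new arcs of cost zero. Give $s_i,s_{i+1},t_{i+1},t_i$ the prices $0,0,\pi,\pi$.

If $i\in I$, saturate those two arcs and send $u_i-\phi$ through each of the other two. Use the prices $0,\ c_i-\pi,\ c_i,\ 2c_i-\pi$. This gives the point $2v_i-(\phi,\pi)$. ∎

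The hard network has a left copy of $B_1$ with parameters $v_i$, and a right copy with parameters $v'_i$. A path of $\ell\ge4$ arcs leads from $t_1$ to $s'_1$. An arc of cost $-\gamma$ and capacity $1$ leaves $t'_1$, and a second path of $\ell$ arcs leads from its head back to $s_1$. All path arcs have cost $0$ and capacity $1$. The network has $4h+2\ell+3$ vertices and maximum degree four. *Cut $j$* consists of the two path arcs that are $j$th from the left.

Let $A'(I')=(\phi,\gamma-\pi)$, where $(\phi,\pi)$ is the point that Lemma 7.1 gives for $I'$ in the right copy. Suppose that $A(I)=A'(I')=(\phi,\pi)$ with $\phi\le1$. Then the flows and prices of the two copies combine into an optimal circulation and optimal prices. Every optimal circulation satisfies complementary slackness with these prices. Hence:

$(*)$ If an optimal circulation sends $\phi^*$ through the left copy, then $(\phi^*,\pi)$ is on the left curve.

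We shall run the algorithm on inputs with infinitesimal parts. Under a fixed synchronous schedule, its execution is a finite computation tree. So the statement that it is always correct and always sends at most $M$ messages is a first-order sentence. By Tarski's theorem, the sentence remains true in every real closed extension of $\mathbb R$.

Choose such an extension $\mathbb R^*$ that contains a positive infinitesimal $\delta$, and in which every order-preserving isomorphism between countable subfields extends to an automorphism. Its existence follows from quantifier elimination and the existence of strongly $\aleph_1$-homogeneous elementary extensions [17].

Every finite element of $\mathbb R^*$ is infinitely close to a unique real number, its *standard part*. Automorphisms preserve the order and fix the rationals, so they preserve standard parts. For a subfield $K$, let $\operatorname{st}K$ be the field of standard parts of its finite elements.

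**Lemma 7.2** Let the coordinates of $g\in\mathbb R^k$ be algebraically independent over $\operatorname{st}K$. Then each nonzero polynomial over $K$ has a constant nonzero sign on the points infinitely close to $g$. Consequently, for $K\subseteq K'$, the transcendence degree of $\operatorname{st}K'$ over $\operatorname{st}K$ is at most that of $K'$ over $K$.

*Proof:* Divide the polynomial by the largest absolute value of a coefficient. Taking standard parts of the coefficients gives a nonzero polynomial over $\operatorname{st}K$. Its value at $g$ is nonzero, and it is the standard part of the value of the divided polynomial at every point infinitely close to $g$. In particular, elements whose standard parts are independent over $\operatorname{st}K$ are themselves independent over $K$. ∎

The *$i$-halo* of a point $z$ in the plane is the set of points $z+\delta^iw$ with $w$ infinitesimal. Call $z$ *$i$-generic* over $K$ if every nonzero polynomial over $K$ has a constant nonzero sign on this halo. For a countable field $K$ containing $\delta$ we have two facts.

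(G1) Suppose that $z\in K^2$ and that the standard parts of the coordinates of $w$ are independent over $\operatorname{st}K$. Then $z+\delta^iw$ is $i$-generic over $K$. This is Lemma 7.2 after a change of variables.

(G2) If $z$ is $i$-generic over $K$, then any point of its $i$-halo can be mapped to any other by an automorphism that fixes $K$ pointwise. Indeed, the two points generate isomorphic ordered extensions of $K$.

**Theorem 7.3** For every large $n$ there is a graph with at most $n$ vertices and maximum degree four on which every deterministic minimum-cost circulation algorithm in the arithmetic model sends $\Omega(n^2)$ messages for some real capacities and costs.

*Proof:* Suppose the algorithm always sends at most $M$ messages, each holding at most $b$ numbers. We derive a contradiction from the assumption
$$1+(2b+20)M/\ell\le h-2. \tag{8}$$
The theorem follows on taking $h=\ell=\lfloor(n-3)/6\rfloor$.

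Let $K_0$ be the field generated by $\delta$ and the constants of the algorithm. Choose $g_1,\dots,g_h\in[1,2]^2$ whose $2h$ coordinates are algebraically independent over $\operatorname{st}K_0$. In every input we use, both $v_i/\delta^i$ and $v'_i/\delta^i$ have standard part $g_i$. Thus Lemma 7.1 and $(*)$ apply.

An adversary maintains:

- an input and a prefix of the execution on it;
- an index $i$, sets $I,I'\subseteq\{1,\dots,i\}$, and a point $z=A(I)=A'(I')$;
- for each cut $j$, a countable field $K_j\supseteq K_0$ containing every number sent across the cut;
- a nonempty set of *quiet* cuts $j$, for each of which $z$ is $i$-generic over $K_j$.

It starts with $v_k=v'_k=\delta^kg_k$ for all $k$, with $\gamma=4c_1$, $i=1$, $I=I'=\{1\}$, and $K_j=K_0$. By (G1), all cuts can be declared quiet.

In a *stage*, the adversary lets the execution continue one operation at a time. When a message is sent across cut $j$, its numbers are adjoined to $K_j$, and the cut ceases to be quiet. The stage is completed when only one quiet cut $j$ remains. Let $K$ be the field $K_j$ at that moment.

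The adversary now adjoins the coordinates of $z$ to every $K_k$. Say that an index $i'$ is *spoiled* for cut $k$ if the two coordinates of $g_{i'}$ are algebraically dependent over $\operatorname{st}K_k$. The adversary chooses the least $i'>i$ that is unspoiled for at least half of the cuts. We check below that it exists. Put
$$z_L=A(I\cup\{i'\}),\qquad z_R=A'(I'\cup\{i'\}).$$
Each of these points has the form $z+\delta^{i'}w$, where the standard part of $w$ is $2g_{i'}$ up to the signs of its coordinates. By (G1), both are $i'$-generic over $K_k$ for every cut $k$ for which $i'$ is unspoiled. Both also lie in the $i$-halo of $z$. By (G2), some automorphism $\psi$ fixes $K$ and maps $z_R$ to $z_L$.

The adversary *splices* the execution. It applies $\psi$ to all inputs, registers and messages to the right of cut $j$, and to the fields $K_k$ with $k>j$. The map $\psi$ respects arithmetic and comparisons. It fixes the constants, the data of the path arcs, and every number that has crossed cut $j$. The result is therefore a valid prefix of the execution on the modified input.

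The adversary adds $i'$ to $I$ and $I'$, and sets $i=i'$ and $z=z_L$. It declares quiet the cuts for which $i'$ is unspoiled. This restores all the conditions above.

We next bound the index. Each completed stage contains at least $\ell/2-1$ messages, so at most $4M/\ell$ stages are completed. Splicing changes neither $\operatorname{st}K_k$ nor the transcendence degree $d_k$ of $K_k$ over $K_0$. Hence
$$\sum_kd_k\le bM+2\ell\cdot4M/\ell=(b+8)M,$$
and a spoiled index stays spoiled.

Suppose that $r$ indices are spoiled for cut $k$. Their $2r$ coordinates have transcendence degree at most $r$ over $\operatorname{st}K_k$. By Lemma 7.2 this degree is at least $2r-d_k$. Thus $r\le d_k$. A skipped index is spoiled for more than $\ell/2$ cuts, so at most $2(b+8)M/\ell$ indices are ever skipped. By (8), the required index $i'$ always exists and never exceeds $h-2$.

The algorithm must therefore halt while some cut is still quiet and $i\le h-2$. Consider the four points $A(I\cup J)$ with $J\subseteq\{i+1,i+2\}$. They lie on the left curve and in the $i$-halo of $z$. They can be numbered $(\phi_1,\pi_1),\dots,(\phi_4,\pi_4)$ so that both coordinates strictly increase.

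Splice at the quiet cut in two ways, mapping $z$ to the first of these points and to the fourth. This gives two complete executions with identical outputs on the left. In particular, they send the same amount $\phi^*$ through the left copy. By $(*)$ and monotonicity, correctness of the first execution requires $\phi^*\le\phi_2$. Correctness of the second requires $\phi^*\ge\phi_3$. This is a contradiction. ∎

On these graphs $m=O(n)$. Collecting the input at one vertex and running a strongly polynomial algorithm such as Orlin's [26] takes $O(n^2)$ messages, so Theorem 7.3 is tight.

## 8 Concluding Remarks

The two theorems answer the question of Section 2 in opposite ways. For polynomially bounded integer data, a polylogarithmic number of messages per link suffices on average. For real data, deterministic arithmetic algorithms cannot beat centralization on sparse networks in the worst case.

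The lower bound uses real costs as well as real capacities. It leaves open whether $m\log^{O(1)}n$ messages suffice for maximum flow with real capacities, or for circulations with real capacities and small integer costs. We have not extended it to randomized algorithms. For dense networks in the arithmetic model, our results leave a gap between $\Omega(n^2)$ and $O(nm)$.

The algorithm is designed to save messages. Its polylogarithmic factor has a large exponent, its traffic is concentrated near the roots of the clusters, and the only time bound we prove is the one implied by the number of messages. It would be interesting to combine the message bound of Theorem 6.2 with a running time close to the $O(n)$ rounds that Goldberg and Tarjan need for a single blocking flow.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27:384–392, 1980.

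[2] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *Proc. PODS*, 2019.

[3] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32:804–823, 1985.

[4] J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[6] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *Proc. FOCS*, 2018.

[7] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 24:579–597, 1995.

[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. SODA*, 2015.

[9] F. Dufoulon, S. Pai, G. Pandurangan, S. V. Pemmaraju, and P. Robinson. The message complexity of distributed graph optimization. arXiv:2311.14811, 2023.

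[10] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. In *Proc. FOCS*, 2021.

[11] R. G. Gallager, P. A. Humblet, and P. M. Spira. A distributed algorithm for minimum-weight spanning trees. *ACM Trans. Program. Lang. Syst.*, 5:66–77, 1983.

[12] M. Ghaffari and A. Trygub. A near-optimal deterministic distributed synchronizer. In *Proc. PODC*, 2023.

[13] H. Gholizadeh and Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.

[14] A. V. Goldberg and R. E. Tarjan. A parallel algorithm for finding a blocking flow in an acyclic network. *Inform. Process. Lett.*, 31:265–271, 1989.

[15] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9:551–570, 1961.

[16] D. Grigoriev. Probabilistic communication complexity over the reals. *Comput. Complexity*, 17, 2008.

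[17] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[18] A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In *Proc. SODA*, 2024.

[19] D. R. Jefferson. Virtual time. *ACM Trans. Program. Lang. Syst.*, 7:404–425, 1985.

[20] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 56, 2009.

[21] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *Proc. FOCS*, 2020.

[22] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[23] J. M. Marberg and E. Gafni. An $O(n^2m^{1/2})$ distributed max-flow algorithm. In *Proc. ICPP*, 1987.

[24] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 28:1460–1509, 1999.

[25] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

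[26] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41:338–350, 1993.

[27] H. Räcke. Minimizing congestion in general networks. In *Proc. FOCS*, 2002.

[28] J. Sherman. Nearly maximum flows in nearly linear time. In *Proc. FOCS*, 2013.

[29] T. de Vos. Minimum cost flow in the CONGEST model. arXiv:2304.01600, 2023.

[30] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[31] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 5:255–266, 1973.
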